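\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Spread}{\operatorname{Spread}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

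\title{Non-Uniform Smoothness and the Matrix--Vector Complexity\\ of Separable Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case rates for minimizing $\sum_i\phi_i(a_i^Tx-b_i)$ are usually stated in terms of a global smoothness or Lipschitz constant of the losses $\phi_i$.
We show that, for arbitrary known convex losses, the number of products with $A$ and $A^T$ that is needed depends only on the smoothness of the losses near the optimal residual.
Given bounds on $\|A\|_2$ and on the distance to a solution, we define an explicit local modulus of smoothness.
For every choice of losses and every optimal residual, it determines the randomized complexity of the problems with that residual, up to absolute constants.
One deterministic method, which does not know the residual, attains this complexity up to a logarithmic factor.
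Only matrix--vector products are counted, and the method solves auxiliary convex problems exactly.
As an application, consider $\ell_p$ regression with fixed $p>2$, for $n\times d$ matrices with $n\geq 2d$ and singular values in $[1,\kappa]$, where $\kappa\geq2$.
For small $\epsilon$, minimizing $\|Ax-b\|_p^p$ to accuracy $\epsilon\|b\|_p^p$ takes $\Theta_p(\min\{d,\kappa^{2p/(3p-2)}(n/\epsilon)^{(p-2)/(3p-2)}\})$ products.
\end{abstract}

\section{Introduction}
This paper studies the cost of solving convex problems of the form
\begin{align} \label{eq_prob}
    \min_{x\in\R^d} f(x) := h(x)+F(Ax-b), \qquad F(z):=\sum_{i=1}^n\phi_i(z_i),
\end{align}
where $A\in\R^{n\times d}$, the losses $\phi_i:\R\to\R$ are convex, and $h$ is a convex regularizer, possibly zero.
The functions $h$ and $\phi_i$ and the vector $b$ are known.
The matrix is accessed by \emph{queries}, each of which returns one product $Av$ or $A^Tu$.
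As usual in oracle complexity, arithmetic is exact and only queries are counted.
A gradient of $F(Ax-b)$ costs two queries, so this model covers gradient descent and its accelerated, quasi-Newton and primal-dual variants.
If upper bounds on $\|A\|_2$ and on the distance to a minimizer $x^*$ are available, then after a shift and a scaling we have $\|A\|_2\leq1$ and $\|x^*\|_2\leq\rho$, where $\rho$ is the product of the two bounds.

When every $\phi_i'$ is $L$-Lipschitz continuous, accelerated methods reach an error of $\bigO(L\rho^2/k^2)$ with $k$ queries \cite{Nesterov2013}.
For Lipschitz continuous losses, smoothing and primal-dual methods give an error of order $1/k$ \cite{Nesterov2005,Chambolle2011}.
Matching lower bounds are known \cite{Nemirovsky1992,Ouyang2021}, but they concern particular losses.
They do not say how hard \eqref{eq_prob} is for a given loss whose curvature varies from point to point, such as $|t|^p$, the logistic loss or the hinge loss.

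Several notions of non-uniform smoothness have been proposed to exploit such variation \cite{Zhang2020,Mei2021}.
Our starting point is the local first-order smoothness oracle (LFSO) of Berahas, Roberts and Roosta \cite{Berahas2023}, which returns a smoothness constant valid on a ball of prescribed center and radius.
They show that gradient descent with an LFSO converges linearly for $\|Ax-b\|_p^p$ with even $p$, despite the flatness of the minimum, provided that the system is consistent and the condition number of $A$ is very close to one.
They leave open how the radius should be chosen in general.
Nearly linear local rates are also known under fourth-order growth, with constants that depend on the Hessian at the solution \cite{Davis2024,Davis2026}.
These are all upper bounds for specific methods.
They raise the question of how much can be gained from local smoothness by \emph{any} method.

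We answer this question for \eqref{eq_prob}.
In Section~\ref{sec_framework} we define a local modulus $\Omega_k(z)$ from second differences of the losses at $z$, and we let $K(z,\epsilon)$ be the first $k$ with $\Omega_k(z)\leq\epsilon$.
When the losses have LFSOs,
\begin{align} \label{eq_lfso_bound}
    \Omega_k(z)\leq \frac{L_{[k+1]}\,\rho^2}{2k^2},
\end{align}
where $L_{[k+1]}$ is the $(k+1)$st largest of the oracle values of $\phi_i$ at $z_i$ with radius $\rho/k^{3/2}$.
This is the accelerated rate with a much smaller constant: curvature is measured only near $z$, and the $k$ most curved terms are left out.

Let $z^*=Ax^*-b$ be the optimal residual.
In Section~\ref{sec_convergence} we show that a deterministic method, given $\rho$ but not $z^*$, reaches accuracy $\epsilon$ with
\begin{align*}
    \bigO\big(K(z^*,\epsilon)+K(z^*,2\epsilon)+K(z^*,4\epsilon)+\cdots\big)
\end{align*}
queries, where the sum has logarithmically many terms.
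No differentiability or growth condition is needed.
In Section~\ref{sec_lower} we prove a converse for $h=0$.
For \emph{every} $F$ and \emph{every} $z$, the problems with optimal residual $z$ have randomized complexity $\min\{d,K(z,\epsilon)\}$, up to absolute constants.
Hence, up to a logarithmic factor, one method is optimal on all of these classes at once, even against methods that are told $z^*$.

In Section~\ref{sec_linreg} we return to $\ell_p$ regression with fixed $p>2$, without assuming consistency.
Suppose the singular values of $A$ lie in $[1,\kappa]$ and the target accuracy is $\epsilon\|b\|_p^p$.
The usual restart argument for accelerated methods \cite{Roulet2020} gives a bound of order $\kappa(n/\epsilon)^{(p-2)/(2p)}$.
We show that for $n\geq2d$, $\kappa\geq2$ and small $\epsilon$, the complexity is this quantity raised to the power $2p/(3p-2)$, or $d$ if that is smaller.
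For $p=4$, for instance, $\kappa(n/\epsilon)^{1/4}$ becomes $\kappa^{4/5}(n/\epsilon)^{1/5}$.
In particular, no method has a dimension-independent linear rate on this class.
The exponent $(p-2)/(3p-2)$ that we obtain for $n$ also occurs in upper bounds on the number of weighted least-squares solves for $\ell_p$ regression \cite{Adil2019,Jambulapati2022}.
That is a different oracle, which allows a logarithmic dependence on $\epsilon$.

The closest work in our query model concerns matrix games in which a player is restricted to a simplex.
There, Kornowski and Shamir \cite{Kornowski2025} prove lower bounds for deterministic methods, and Karmarkar, O'Carroll and Sidford \cite{Karmarkar2025,Karmarkar2026} improve on the classical rates by learning parts of the matrix during the run.
Those results treat one type of loss, under a weaker normalization of $A$ than ours.
That a few large eigenvalues can be ignored is classical for conjugate gradients \cite{Axelsson1986}, and local moduli were used to describe the complexity of stochastic convex optimization in \cite{Zhu2016}.
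Our method builds on outer approximation \cite{Combettes2000}, the orthogonal residuals of Craig's method \cite{Craig1955}, level methods \cite{Lemarechal1995}, and the freezing of coordinates used in discrepancy minimization \cite{Lovett2015}.
Our lower bound adapts the Gaussian conditioning argument of \cite{Braverman2020}.

\section{Algorithmic Framework} \label{sec_framework}
We first define the modulus and then describe the method.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(z,r)$ for a closed Euclidean ball, $\one_i$ for the $i$th coordinate vector and $\one$ for the vector of ones.
The second differences of the losses are
\begin{align*}
    \omega_i(t,u):=\tfrac12\big[\phi_i(t+u)+\phi_i(t-u)\big]-\phi_i(t).
\end{align*}
As a function of $u$, each $\omega_i$ is even and convex and vanishes at zero, so it is non-decreasing in $|u|$.

\begin{definition} \label{def_modulus}
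    Fix $\rho>0$. For an integer $k\geq1$, let $r_k:=\rho/k^{3/2}$ and
    \begin{align*}
        \cE_k:=\{u\in\R^n : \|u\|_\infty\leq r_k,\ \|u\|^2\leq kr_k^2\}.
    \end{align*}
    The \emph{local modulus} of $F$ at $z\in\R^n$ is
    \begin{align} \label{eq_modulus}
        \Omega_k(z):=\min_{\substack{S\subseteq\{1,\ldots,n\}\\ |S|\leq k}}\ \max_{u\in\cE_k}\ \sum_{i\notin S}\omega_i(z_i,u_i),
    \end{align}
    and for $\epsilon>0$ we set $K(z,\epsilon):=\min\{k\geq1:\Omega_k(z)\leq\epsilon\}$.
\end{definition}

We suppress the dependence on $\rho$.
Note that $\sqrt{k}\,r_k=\rho/k$, and that $K(z,\epsilon)\leq n$ because $\Omega_n(z)=0$.

\begin{lemma} \label{lem_scaling}
    If $k'\geq k$, then $\cE_{k'}\subseteq(k/k')\cE_k$ and $\Omega_{k'}(z)\leq(k/k')\Omega_k(z)$.
    Consequently $K(z,\epsilon/m)\leq mK(z,\epsilon)$ for every integer $m\geq1$.
\end{lemma}
\begin{proof}
    The inclusion follows from the definition of $\cE_k$.
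    The rest follows from $\omega_i(t,\alpha u)\leq\alpha\,\omega_i(t,u)$ for $\alpha\in[0,1]$.
\end{proof}

Following \cite{Berahas2023}, an LFSO for a differentiable loss $\phi_i$ is a function $L_i(t,r)$, non-decreasing in $r$, such that $|\phi_i(t+u)-\phi_i(t)-\phi_i'(t)u|\leq L_i(t,r)u^2/2$ whenever $|u|\leq r$.
For a $C^2$ loss one may take the maximum of $\phi_i''$ over $[t-r,t+r]$.

\begin{lemma} \label{lem_lfso}
    Suppose each $\phi_i$ has an LFSO $L_i$.
    Let $L_{[k+1]}$ be the $(k+1)$st largest of the numbers $L_i(z_i,r_k)$, or zero if $k\geq n$.
    Then \eqref{eq_lfso_bound} holds.
\end{lemma}
\begin{proof}
    Let $S$ index the $\min\{k,n\}$ largest values.
    For $i\notin S$ and $u\in\cE_k$ we have $\omega_i(z_i,u_i)\leq L_{[k+1]}u_i^2/2$, and $\|u\|\leq\rho/k$.
\end{proof}

The constraint on $\|u\|_\infty$ in Definition~\ref{def_modulus} already matters for consistent systems.

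\begin{example}
    Let $\phi_i(t)=|t|^p$ with $p\geq2$, and let $n\geq2k$.
    Then $\Omega_k(0)=kr_k^p=\rho^pk^{1-3p/2}$.
    After $k$ steps, a standard least-squares solver for a consistent system guarantees $\|Ax-b\|=\bigO(\rho/k)$.
    If this residual sits in one coordinate, then the loss is of order $\rho^pk^{-p}$, which exceeds $\Omega_k(0)$ by a factor of $k^{p/2-1}$.
\end{example}

We therefore need a way to spread an error over many coordinates.
We treat the residual as an independent variable $z$, and define the \emph{mismatch} of $w=(x,z)\in\R^d\times\R^n$ as
\begin{align*}
    e(w):=Ax-b-z.
\end{align*}
Let $U\subseteq\R^n$ be a subspace.
Once $A^Tu$ has been queried for each $u$ in a basis of $U$, the condition $e(w)\perp U$ is an explicit system of linear equations in $w$.
Algorithm~\ref{alg_spread} uses such relaxations of $e(w)=0$ to look for a point of small mismatch in a known convex set $\cC$.
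It keeps successive mismatches orthogonal, and it freezes any coordinate in which their sum becomes large.

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require Closed convex set $\cC\subseteq\R^d\times\R^n$, subspace $U\subseteq\R^n$, integer $T\geq1$.
\State Set $w_0=(0,-b)$, $V=U$, $s=0\in\R^n$ and $\theta=2\rho/\sqrt T$.
\For{$t=1,2,\ldots$}
    \State Let $\cC_t=\{w\in\cC: e(w)\perp V\}$. If $\cC_t\cap B(w_0,\sqrt2\rho)=\emptyset$, \textbf{return} failure.
    \State Let $w_t$ be the projection of $w_0$ onto $\cC_t$. Compute $e_t=e(w_t)$ and add $e_t$ to $V$.
    \If{$\|e_t\|\leq\theta$}
        \State Accept $w_t$ and set $s\gets s+e_t$.
        \State Add $\one_i$ to $V$ for every $i$ with $|s_i|\geq\theta$. \Comment{coordinate $i$ is frozen}
        \State If $T$ points have been accepted, \textbf{return} their average.
    \EndIf
\EndFor
\end{algorithmic}
\caption{$\Spread(\cC,U,T)$. Adding a vector to $V$ means taking the span with it.}
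\label{alg_spread}
\end{algorithm}

A small mismatch is useful only at a point where $F$ is insensitive to it.
To find such points we use a modified loss.
Given an integer $k\geq1$ and $\delta>0$, let $\lambda:=2\delta/k$ and
\begin{align}
    \psi_i(t) &:= \max_{|u|\leq r_k}\Big\{\tfrac12\big[\phi_i(t+u)+\phi_i(t-u)\big]-\lambda u^2/r_k^2\Big\}, \label{eq_psi}\\
    \wt\phi_i(t) &:= \inf\big\{\alpha\psi_i(t_1)+(1-\alpha)(\phi_i(t_2)+\lambda) : \alpha\in[0,1],\ \alpha t_1+(1-\alpha)t_2=t\big\}. \label{eq_envelope}
\end{align}
The function $\psi_i\geq\phi_i$ is convex, and it penalizes points near which $\phi_i$ is strongly curved.
The function $\wt\phi_i$ is the convex envelope of $\min\{\psi_i,\phi_i+\lambda\}$ \cite[Theorem 5.6]{Rockafellar1970}, so it caps this penalty at $\lambda$.
In particular, $\wt\phi_i$ is finite and convex, with $\phi_i\leq\wt\phi_i\leq\min\{\psi_i,\phi_i+\lambda\}$.
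We set
\begin{align*}
    \wt F_{k,\delta}(z):=\sum_{i=1}^n\wt\phi_i(z_i), \qquad S_{k,\delta}(z):=\{i:\wt\phi_i(z_i)-\phi_i(z_i)\geq\lambda/2\}.
\end{align*}
No queries are needed to form these objects.

The full method is Algorithm~\ref{alg_main}.
Each iteration first improves a lower bound on the optimal value, and then doubles $k$ until it finds a nearly optimal point for the modified loss.
The next iteration learns the rows of $A$ whose losses are strongly curved at that point.

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require Radius $\rho>0$, accuracy $\epsilon>0$.
\State Let $x_0$ minimize $h$ over $B(0,\rho)$. Set $k_0=1$, $U_0=\{0\}$ and
\begin{align} \label{eq_init}
    \ell_0=h(x_0)+\min_{B(-b,2\rho)}F, \qquad \Delta_0=\max_{B(-b,2\rho)}F-\min_{B(-b,2\rho)}F.
\end{align}
\For{$j=0,1,2,\ldots$}
    \State Set $\Delta_j=2^{-j}\Delta_0$. If $\Delta_j\leq\epsilon$, \textbf{return} $x_j$.
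    \State Set $\delta=\Delta_j/32$, $\ell=\ell_j$ and $k=k_j$.
    \State While $\Spread(\{(x,z):h(x)+F(z)\leq\ell+\delta\},U_j,256k)$ fails, set $\ell\gets\ell+\delta$. \label{line_level}
    \State While $\Spread(\{(x,z):h(x)+\wt F_{k,\delta}(z)\leq\ell+5\delta\},U_j,256k)$ fails, set $k\gets2k$. \label{line_double}
    \State Let $(x',z')$ be the output of the last call, and choose $g\in\partial F(z')$.
    \State Set $\ell_{j+1}=\ell$, $k_{j+1}=k$ and
    \begin{align*}
        x_{j+1}=\tfrac1{33}x_j+\tfrac{32}{33}x', \qquad U_{j+1}=\operatorname{span}\big(\{g\}\cup\{\one_i:i\in S_{k,\delta}(z')\}\big).
    \end{align*}
\EndFor
\end{algorithmic}
\caption{Level method adapted to local smoothness.}
\label{alg_main}
\end{algorithm}

\section{Convergence Analysis} \label{sec_convergence}
This section bounds the number of queries made by Algorithm~\ref{alg_main}.
We begin with the properties of Algorithm~\ref{alg_spread} (Lemma~\ref{lem_spread}) and of the modified loss (Lemma~\ref{lem_modified}).

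\begin{assumption} \label{ass_main}
    Each $\phi_i:\R\to\R$ is convex, $h:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, $\|A\|\leq1$, and $f$ has a minimizer $x^*$ with $\|x^*\|\leq\rho$.
    We write $f^*=f(x^*)$ and $z^*=Ax^*-b$.
\end{assumption}

\begin{lemma} \label{lem_spread}
    If $\|A\|\leq1$, then $\Spread(\cC,U,T)$ terminates after at most $\dim U+5T$ queries.
    It does not fail if $(x,Ax-b)\in\cC$ for some $x\in B(0,\rho)$.
    Whenever it does not fail, its output $w$ lies in $\cC$ and satisfies
    \begin{align} \label{eq_spread}
        e(w)\perp U, \qquad \|e(w)\|\leq\frac{2\rho}{T}, \qquad \|e(w)\|_\infty\leq\frac{4\rho}{T^{3/2}}.
    \end{align}
    In particular, $e(w)\in\frac1{128}\cE_k$ if $T=256k$.
\end{lemma}
\begin{proof}
    A point $(x,Ax-b)\in\cC$ with $\|x\|\leq\rho$ has zero mismatch, so it lies in every $\cC_t$.
    Its squared distance to $w_0$ is $\|x\|^2+\|Ax\|^2\leq2\rho^2$, and so its existence rules out failure.

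    The sets $\cC_t$ are closed, convex and decreasing.
    By the optimality condition for projections,
    \begin{align*}
        \|w_t-w_0\|^2\geq\|w_{t-1}-w_0\|^2+\|w_t-w_{t-1}\|^2
    \end{align*}
    for each computed $w_t$ (for $t=1$ this is trivial).
    The vectors $e_0:=e(w_0)=0,e_1,e_2,\ldots$ are mutually orthogonal, so
    $\|e_t\|^2\leq\|e_t-e_{t-1}\|^2\leq2\|w_t-w_{t-1}\|^2$.
    Every computed $w_t$ lies in $B(w_0,\sqrt2\rho)$, and summing gives
    \begin{align} \label{eq_energy}
        \sum_t\|e_t\|^2\leq4\rho^2=T\theta^2.
    \end{align}
    Hence fewer than $T$ points are rejected, and fewer than $2T$ are computed.
    Each costs one query for $e_t$ and one for $A^Te_t$.

    By orthogonality and \eqref{eq_energy}, we always have $\|s\|^2\leq T\theta^2$.
    Once coordinate $i$ is frozen, all later mismatches vanish in that coordinate, so $s_i$ never changes again.
    Therefore at most $T$ coordinates are frozen, at a cost of one query each.
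    This proves the query bound.

    Finally, $s_i$ can change only while $|s_i|<\theta$, and then by at most $\theta$, so $\|s\|_\infty\leq2\theta$.
    The output lies in $\cC$ by convexity, and $e(w)=s/T$ since $e$ is affine.
    This gives \eqref{eq_spread}.
\end{proof}

\begin{lemma} \label{lem_modified}
    Let $k\geq1$, $\delta>0$ and $z\in\R^n$.
    \begin{enumerate}
        \item[(a)] If $\Omega_k(z)\leq\delta$, then $\wt F_{k,\delta}(z)\leq F(z)+3\delta$.
        \item[(b)] We have $|S_{k,\delta}(z)|\leq k[\wt F_{k,\delta}(z)-F(z)]/\delta$. If $u\in\frac12\cE_k$ vanishes on $S_{k,\delta}(z)$, then
        \begin{align*}
            \tfrac12\big[F(z+u)+F(z-u)\big]\leq\wt F_{k,\delta}(z)+\delta.
        \end{align*}
    \end{enumerate}
\end{lemma}
\begin{proof}
    Write $r=r_k$.
    For (a), let $S$ attain the minimum in \eqref{eq_modulus}.
    For $i\notin S$, let $u_i$ attain the maximum in \eqref{eq_psi} at $t=z_i$, and put $u_i=0$ for $i\in S$. Then
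    \begin{align} \label{eq_penalty}
        0\leq\psi_i(z_i)-\phi_i(z_i)=\omega_i(z_i,u_i)-\lambda u_i^2/r^2, \qquad i\notin S.
    \end{align}
    Suppose that $\|u\|^2>kr^2$.
    Then some set $I$ disjoint from $S$ satisfies $kr^2/2<\sum_{i\in I}u_i^2\leq kr^2$.
    Indeed, we take a single term if one exceeds $kr^2/2$, and otherwise add terms until the sum first exceeds $kr^2/2$.
    The restriction of $u$ to $I$ lies in $\cE_k$, so \eqref{eq_penalty} gives $\Omega_k(z)>\lambda k/2=\delta$, a contradiction.
    Thus $u\in\cE_k$, and by \eqref{eq_penalty} the indices outside $S$ contribute at most $\delta$ to $\wt F_{k,\delta}(z)-F(z)$.
    The indices in $S$ contribute at most $k\lambda=2\delta$.

    The first claim in (b) holds since $\lambda/2=\delta/k$ and $\wt\phi_i\geq\phi_i$.
    For the second, let $i\notin S_{k,\delta}(z)$.
    Take any $(\alpha,t_1,t_2)$ in \eqref{eq_envelope} for $t=z_i$ whose objective value $v$ is less than $\phi_i(z_i)+\lambda/2$.
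    Since $\psi_i\geq\phi_i$, convexity gives $v\geq\phi_i(z_i)+(1-\alpha)\lambda$.
    Hence $\alpha>1/2$ and $|u_i/\alpha|\leq r$.
    We also have
    \begin{align*}
        \phi_i(z_i\pm u_i)\leq\alpha\phi_i(t_1\pm u_i/\alpha)+(1-\alpha)\phi_i(t_2).
    \end{align*}
    Averaging over the two signs and using \eqref{eq_psi},
    \begin{align*}
        \tfrac12\big[\phi_i(z_i+u_i)+\phi_i(z_i-u_i)\big]\leq\alpha\psi_i(t_1)+\frac{\lambda u_i^2}{\alpha r^2}+(1-\alpha)\phi_i(t_2)\leq v+\frac{2\lambda u_i^2}{r^2}.
    \end{align*}
    Taking the infimum, we may replace $v$ by $\wt\phi_i(z_i)$.
    The resulting bound on the left-hand side also holds for $i\in S_{k,\delta}(z)$, where $u_i=0$.
    Now sum over $i$ and use $2\lambda\|u\|^2/r^2\leq\lambda k/2=\delta$.
\end{proof}

\subsection{Global Convergence}
We show that $x_j$ stays nearly optimal even when its residual is perturbed.
This tolerance absorbs the mismatch of the next point $(x',z')$, which in turn provides the tolerance of $x_{j+1}$.

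\begin{lemma} \label{lem_invariant}
    Suppose Assumption~\ref{ass_main} holds.
    Every iteration of Algorithm~\ref{alg_main} terminates, and for every $j$ that is reached we have $\ell_j\leq f^*$, $\dim U_j\leq7k_j$ and
    \begin{align} \label{eq_invariant}
        h(x_j)+F(Ax_j-b+u)\leq\ell_j+\Delta_j, \qquad \forall u\in\tfrac14\cE_{k_j}\cap U_j^\perp.
    \end{align}
    If $\Delta_j>\epsilon$, then $k_{j+1}\leq2K(z^*,\Delta_j/32)$ and iteration $j$ makes $\bigO(k_{j+1})$ queries.
\end{lemma}
\begin{proof}
    We use induction on $j$.
    The points $z^*$ and $Ax_0-b+u$, for $u\in\frac14\cE_1$, lie in $B(-b,2\rho)$, and $h(x_0)\leq h(x^*)$.
    So \eqref{eq_init} gives $\ell_0\leq f^*$ and \eqref{eq_invariant} for $j=0$.

    Now consider iteration $j$, with $\Delta_j=32\delta>\epsilon$.
    Let $(x',z')$ be the output of any successful call in this iteration, let $e'$ be its mismatch, and put $x^+=\frac1{33}x_j+\frac{32}{33}x'$.
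    Since $k\geq k_j$, Lemmas~\ref{lem_scaling} and~\ref{lem_spread} give $32e'\in\frac14\cE_{k_j}\cap U_j^\perp$.
    For any $u\in\R^n$,
    \begin{align*}
        Ax^+-b+\tfrac{32}{33}u=\tfrac1{33}(Ax_j-b+32e')+\tfrac{32}{33}(z'+u).
    \end{align*}
    Convexity and \eqref{eq_invariant} therefore give
    \begin{align} \label{eq_mix}
        h(x^+)+F\big(Ax^+-b+\tfrac{32}{33}u\big)\leq\tfrac1{33}(\ell_j+32\delta)+\tfrac{32}{33}\big[h(x')+F(z'+u)\big].
    \end{align}
    For $u=0$ the left-hand side is at least $f^*$. As $\ell_j\leq f^*$, we obtain
    \begin{align} \label{eq_not_too_low}
        h(x')+F(z')\geq f^*-\delta.
    \end{align}

    By Lemma~\ref{lem_spread}, a failure in line~\ref{line_level} implies $f^*>\ell+\delta$, so the bound $\ell\leq f^*$ is preserved.
    Since \eqref{eq_invariant} gives $f^*\leq\ell_j+32\delta$, this line makes at most $32$ calls.
    Applying \eqref{eq_not_too_low} to the last one shows that afterwards
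    \begin{align*}
        \ell\leq f^*\leq\ell+2\delta.
    \end{align*}
    If $k\geq K(z^*,\delta)$, then Lemma~\ref{lem_modified}(a) gives $h(x^*)+\wt F_{k,\delta}(z^*)\leq f^*+3\delta\leq\ell+5\delta$, and the call in line~\ref{line_double} does not fail.
    Thus $k_{j+1}\leq\max\{k_j,2K(z^*,\delta)\}=2K(z^*,\delta)$, where we used the induction hypothesis (or $k_0=1$) and that $K(z^*,\cdot)$ is non-increasing.
    A call with parameter $k$ makes at most $7k_j+1280k$ queries, and $k$ grows geometrically in line~\ref{line_double}.
    The total for the iteration is $\bigO(k_{j+1})$.

    From now on let $(x',z')$ be the output of the last call, and $k=k_{j+1}$.
    We have
    \begin{align*}
        h(x')+\wt F_{k,\delta}(z')\leq\ell+5\delta \qquad\text{and}\qquad h(x')+F(z')\geq\ell-\delta,
    \end{align*}
    the latter by \eqref{eq_not_too_low}.
    Lemma~\ref{lem_modified}(b) gives $|S_{k,\delta}(z')|\leq6k$, so $\dim U_{j+1}\leq7k$.
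    Let $u\in\frac12\cE_k\cap U_{j+1}^\perp$.
    Then $u\perp g$, so $F(z'-u)\geq F(z')$.
    Also $u$ vanishes on $S_{k,\delta}(z')$, and Lemma~\ref{lem_modified}(b) yields
    \begin{align*}
        h(x')+F(z'+u)\leq2(\ell+6\delta)-(\ell-\delta)=\ell+13\delta.
    \end{align*}
    Since $\ell_j\leq\ell$, the right-hand side of \eqref{eq_mix} is at most $\ell+14\delta\leq\ell_{j+1}+\Delta_{j+1}$.
    As $\frac{32}{33}\cdot\frac12\geq\frac14$, this proves \eqref{eq_invariant} for $j+1$.
\end{proof}

\begin{theorem} \label{thm_upper}
    Suppose Assumption~\ref{ass_main} holds, and let $J$ be the least non-negative integer with $2^{-J}\Delta_0\leq\epsilon$, where $\Delta_0$ is given by \eqref{eq_init}.
    Then Algorithm~\ref{alg_main} returns a point $x$ with $f(x)-f^*\leq\epsilon$ after at most
    \begin{align*}
        C\sum_{i=0}^{J-1}K(z^*,2^i\epsilon)\leq C\,J\,K(z^*,\epsilon)
    \end{align*}
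    queries, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
    The method returns $x_J$, and \eqref{eq_invariant} with $u=0$ gives $f(x_J)\leq f^*+\Delta_J\leq f^*+\epsilon$.
    For $j<J$ we have $\Delta_j>2^{J-1-j}\epsilon$.
    By Lemmas~\ref{lem_scaling} and~\ref{lem_invariant}, $k_{j+1}\leq64K(z^*,2^{J-1-j}\epsilon)$, and we sum over $j$.
\end{proof}

\subsection{Rates for Specific Losses}
If $K(z^*,\eta)\leq K_0+(a/\eta)^\alpha$ for all $\eta>0$ and some $\alpha>0$, then Theorem~\ref{thm_upper} gives $\bigO_\alpha(K_0J+(a/\epsilon)^\alpha)$ queries.
So the logarithmic factor does not multiply a power law.
Both examples below allow any $h$ satisfying Assumption~\ref{ass_main}.

\begin{example}
    The logistic loss $\phi(t)=\log(1+\exp t)$ and the exponential loss $\phi(t)=\exp t$ satisfy $0\leq\phi''\leq\phi'\leq\phi$.
    Hence $L(t,r)=\exp(r)\phi(t)$ is an LFSO.
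    At most $k$ of the values $\phi(z_i^*)$ exceed $F(z^*)/k$, so Lemma~\ref{lem_lfso} gives $\Omega_k(z^*)\leq2F(z^*)\rho^2/k^3$ once $k\geq\rho^{2/3}$.
    The number of queries is
    \begin{align*}
        \bigO\Big((1+\rho^{2/3})J+\big(F(z^*)\rho^2/\epsilon\big)^{1/3}\Big).
    \end{align*}
\end{example}

\begin{example}
    For the hinge loss $\phi(t)=\max\{0,t\}$ we have $\omega_i(t,u)=0$ when $|u|\leq|t|$.
    Suppose that at most $m$ entries of $z^*$ lie in $(-\mu,\mu)$.
    In a support vector machine, these are the data points near the margin.
    Then $\Omega_k(z^*)=0$ once $k\geq\max\{m,(\rho/\mu)^{2/3}\}$.
    The method converges linearly, with $\bigO((1+m+(\rho/\mu)^{2/3})J)$ queries, and it does not need to know $m$ or $\mu$.
\end{example}

\section{Optimal Rates for Separable Losses} \label{sec_lower}
We now show that the modulus cannot be improved for any loss at any residual.
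Throughout this section $h=0$, and $F$, $d$ and $\rho$ are fixed.

\begin{definition}
    For $z\in\R^n$, let $\mathcal P(z)$ be the set of pairs $(A,b)\in\R^{n\times d}\times\R^n$ for which Assumption~\ref{ass_main} holds with $z^*=z$.
    Let $N(z,\epsilon)$ be the least $N$ for which some randomized method makes at most $N$ queries and, on every instance in $\mathcal P(z)$, returns $x$ with $f(x)-f^*\leq\epsilon$ with probability at least $2/3$.
    The method is given $F$, $\rho$, $\epsilon$, $b$ and $z$.
\end{definition}

The plan is to embed a hard linear system in $\mathcal P(z)$.
The loss may be curved in only $\bigO(k)$ coordinates, so the size of this system must be proportional to the number of queries.
The following lemma provides such a system.
As in \cite{Braverman2020}, the proof tracks a block of the matrix that remains Gaussian given the answers so far.

\begin{lemma} \label{lem_gaussian}
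    There are absolute constants $\gamma\in(0,1/100]$ and $c_0>0$ with the following property.
    Let $m$ and $N\geq0$ be integers with $N+1\leq\gamma m$, let $G\in\R^{m\times m}$ have independent standard normal entries, and for $\rho>0$ set
    \begin{align*}
        M=\frac{G}{3\sqrt m}, \qquad y=\frac{\rho\,\one_1}{300\sqrt m}, \qquad x^\circ=M^{-1}y.
    \end{align*}
    \begin{enumerate}
        \item[(a)] With probability at least $0.98$, both $\|M\|\leq1$ and $\|x^\circ\|\leq\rho$. The direction of $x^\circ$ is uniform on the sphere.
        \item[(b)] If a randomized method makes at most $N$ queries to $M$ and outputs $\hat x$, then $\|M\hat x-y\|\geq c_0\rho/m$ with probability at least $0.98$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    We have $m\geq100$, and $\|G\|>3\sqrt m$ has probability at most $\exp(-m/2)$ \cite[Theorem II.13]{Davidson2001}.
    Next, $x^\circ=\rho\,G^{-1}\one_1/100$.
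    The number $1/\|G^{-1}\one_1\|$ is the distance from the first row of $G$ to the span of the others.
    It is distributed as the absolute value of a standard normal variable, so it is below $1/100$ with probability less than $0.01$.
    The law of $G$ is invariant under right multiplication by orthogonal matrices, which completes (a).

    For (b), we fix the random choices of the method, pad it to exactly $N$ queries, and append the query $G\hat x$.
    We will reveal more than the method asks for, and call a quantity \emph{known} if it is determined by what has been revealed.
    We claim that after $t$ queries, with $j=m-t$, there are known matrices $P_t,Q_t\in\R^{m\times j}$ with orthonormal columns and a known $Z_t\in\R^{j\times m}$ such that:
    \begin{itemize}
        \item given the revealed information, $G_t:=P_t^TGQ_t$ has independent standard normal entries;
        \item $G-P_tG_tQ_t^T$ is known, and $Z_tG=G_tQ_t^T$.
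    \end{itemize}
    For $t=0$ we take $P_0=Q_0=Z_0=I$.
    At a general step, the answer to a query $Gw$ is determined by $G_tv$, where $v$ is a unit vector with $Q_t^Tw\in\operatorname{span}\{v\}$.
    Similarly, the answer to a query $G^Tw$ is determined by $G_t^Tu$ for a known unit vector $u$.
    Below, $\bar U,\bar V\in\R^{j\times(j-1)}$ denote orthonormal bases of $u^\perp$ and $v^\perp$, chosen as functions of $u$ and $v$ respectively.

    In the first case we reveal $G_tv$, set $u=G_tv/\|G_tv\|$, and then reveal $G_t^Tu$.
    The vector $u$ is uniform on the sphere, and we put $R=\bar U^T$.
    In the second case we reveal $G_t^Tu=\chi v$, where $\chi=\|G_t^Tu\|$, and then reveal $G_tv$.
    Here $\chi^2$ is chi-squared with $j$ degrees of freedom, and $\xi=\bar U^TG_tv$ is a standard normal vector independent of $\chi$.
    We put $R=\bar U^T-\xi u^T/\chi$.

    In both cases, orthogonal components of a Gaussian matrix are independent, so $G_{t+1}=\bar U^TG_t\bar V$ is conditionally standard normal, and the rest of $G_t$ is known.
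    From $\bar U^TG_t=G_{t+1}\bar V^T+\bar U^TG_tvv^T$ we get $RG_t=G_{t+1}\bar V^T$ in both cases.
    The claim follows with $P_{t+1}=P_t\bar U$, $Q_{t+1}=Q_t\bar V$ and $Z_{t+1}=RZ_t$.

    Next we show that $R$ nearly preserves lengths.
    Let $a\in\R^j$ be a unit vector known before the step, and let $X=\|Ra\|^2$.
    In the first case $X=1-(u^Ta)^2$, so $\E X=1-1/j$ and $X\leq1$.
    In the second case, with $\alpha=u^Ta$,
    \begin{align*}
        X-1=-2\alpha\,\frac{a^T\bar U\xi}{\chi}+\alpha^2\Big(\frac{\|\xi\|^2}{\chi^2}-1\Big).
    \end{align*}
    Using $\E\chi^{-2}=1/(j-2)$, $\E\chi^{-4}=1/((j-2)(j-4))$ and the symmetry of $\xi$, we get
    \begin{align*}
        \E X=1+\frac{\alpha^2}{j-2}, \qquad \E(X-1)^2\leq\frac4{j-2}+\frac{4j-1}{(j-2)(j-4)}.
    \end{align*}
    Since $j\geq m/2\geq50$, in both cases $\E X\geq1-2/m$ and $\E X^2\leq1+C/m$ conditionally on the past, for an absolute constant $C$.

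    Let $Z=Z_{N+1}$ and $Y_i=\|Z\one_i\|^2$.
    Iterating these bounds gives $\E Y_i\geq1-2\gamma$ and $\E Y_i^2\leq\exp(C\gamma)$.
    We choose $\gamma$ so small that
    \begin{align*}
        \E(Y_i-1)^2\leq\exp(C\gamma)-1+4\gamma\leq1/200.
    \end{align*}
    Then $Y_1<1/4$ has probability less than $0.01$.
    Also $\E\|Z\|_F^2=\sum_i\E Y_i\leq2m$, so $\|Z\|_F^2>200m$ has probability at most $0.01$.
    The last query ensures that $Q_{N+1}^T\hat x=0$, and hence $ZM\hat x=0$.
    Outside the two exceptional events we conclude that
    \begin{align*}
        \|M\hat x-y\|\geq\frac{\|Zy\|}{\|Z\|_F}\geq\frac{\rho}{300\sqrt m}\cdot\frac1{2\sqrt{200m}}\geq\frac{\rho}{9000\,m}. \tag*{\qedhere}
    \end{align*}
\end{proof}

The next lemma turns a large modulus into a subspace on which $F$ grows in every direction.
It uses Kashin's theorem \cite{Kashin1977}: there is an absolute constant $c_K>0$ such that, for every $q$, the space $\R^q$ has a subspace of dimension $\lfloor q/2\rfloor$ on which $\|t\|_1\geq c_K\sqrt q\,\|t\|$.

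\begin{lemma} \label{lem_subspace}
    There is an absolute constant $c_1>0$ such that, if $\Omega_k(z)>0$ and $m$ is an integer with $1\leq m\leq k/8$, then some $E\in\R^{n\times m}$ with $\|E\|\leq1$ satisfies
    \begin{align*}
        F(z+Ev)-F(z)\geq\Omega_k(z)\max\Big\{0,\ \frac{c_1k\|v\|}{\rho}-1\Big\}, \qquad\forall v\in\R^m.
    \end{align*}
\end{lemma}
\begin{proof}
    Write $r=r_k$ and $\mu=\Omega_k(z)/(5k)$.
    We first find $u^1,\ldots,u^k\in\R^n$ with disjoint supports such that
    \begin{align} \label{eq_groups}
        \|u^l\|\leq r \qquad\text{and}\qquad \sum_i\omega_i(z_i,u_i^l)\geq\mu.
    \end{align}
    Let $S=\{i:\omega_i(z_i,r)\geq\mu\}$.
    If $|S|\geq k$, we use $k$ of the vectors $r\one_i$ with $i\in S$.
    Otherwise, \eqref{eq_modulus} gives $u\in\cE_k$ with $\sum_{i\notin S}\omega_i(z_i,u_i)\geq5k\mu$, and every term of this sum is less than $\mu$.
    We collect the terms greedily into groups with sums in $[\mu,2\mu)$, leaving a remainder less than $\mu$.
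    This produces at least $2k$ groups.
    Since $\|u\|^2\leq kr^2$, the restriction of $u$ has norm greater than $r$ on fewer than $k$ of them.
    The restrictions to $k$ of the other groups satisfy \eqref{eq_groups}.

    Choose $g\in\partial F(z)$ and let $D(u)=F(z+u)-F(z)-g^Tu$.
    This function is convex and non-negative, vanishes at zero, and is additive over vectors with disjoint supports.
    By \eqref{eq_groups}, $D(u^l)+D(-u^l)\geq2\mu$, so after changing signs we may assume that $D(u^l)\geq\mu$.
    Then $D(tu^l)\geq\mu\max\{0,t-1\}$ for all $t\in\R$.
    Let $q=\lfloor k/2\rfloor$, and let $W\in\R^{n\times q}$ have columns $u^{2l-1}-u^{2l}$. We obtain
    \begin{align*}
        \|W\|\leq\sqrt2\,r \qquad\text{and}\qquad D(Wt)\geq\mu(\|t\|_1-q), \quad\forall t\in\R^q.
    \end{align*}
    Kashin's subspace has dimension $\lfloor k/4\rfloor\geq m+1$, so it contains an $m$-dimensional subspace orthogonal to $W^Tg$.
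    Let the columns of $Q$ be an orthonormal basis of the latter, and set $E=WQ/(\sqrt2\,r)$.
    Then $\|E\|\leq1$ and $E^Tg=0$, so $F(z+Ev)-F(z)=D(Ev)\geq0$.
    Using $k/3\leq q\leq k/2$,
    \begin{align*}
        D(Ev)\geq\mu\Big(\frac{c_K\sqrt q\,\|v\|}{\sqrt2\,r}-q\Big)\geq\Omega_k(z)\Big(\frac{c_K}{5\sqrt6}\cdot\frac{k\|v\|}{\rho}-\frac1{10}\Big). \tag*{\qedhere}
    \end{align*}
\end{proof}

Together, these lemmas determine the complexity of every class $\mathcal P(z)$.

\begin{theorem} \label{thm_local}
    There are absolute constants $c,C>0$ such that, for $h=0$, all convex $\phi_1,\ldots,\phi_n:\R\to\R$, all $z\in\R^n$, all $d\geq1$ and all $\rho,\epsilon>0$,
    \begin{align*}
        c\min\{d,K(z,\epsilon)\}-1\leq N(z,\epsilon)\leq C\min\{d,K(z,\epsilon)\}.
    \end{align*}
    The upper bound is attained by a deterministic method.
\end{theorem}
\begin{proof}
    With $d$ queries we can read $A$ and solve the problem exactly.
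    Alternatively, let $k=2K(z,\epsilon)$, so that $\Omega_k(z)\leq\epsilon/2$.
    Let $S$ attain the minimum in \eqref{eq_modulus}, and let $U$ be spanned by some $g\in\partial F(z)$ and the vectors $\one_i$ with $i\in S$.
    By Lemma~\ref{lem_spread}, $\Spread(\R^d\times\{z\},U,256k)$ makes $\bigO(k)$ queries and returns a point $(x,z)$ whose mismatch $e$ lies in $\cE_k\cap U^\perp$.
    Since $F(z-e)\geq F(z)=f^*$,
    \begin{align*}
        f(x)=F(z+e)\leq2F(z)+2\Omega_k(z)-F(z-e)\leq f^*+\epsilon.
    \end{align*}

    For the lower bound, let $k=K(z,\epsilon)-1$ and $m=\min\{d,\lfloor c_2k\rfloor\}$, where $c_2=\min\{1/8,c_0c_1/2\}$.
    It suffices to show that $N(z,\epsilon)+1>\gamma m$, because $\max\{1,\gamma m\}$ is at least an absolute constant times $\min\{d,K(z,\epsilon)\}$.
    Suppose instead that $N(z,\epsilon)+1\leq\gamma m$.
    Then $m\geq1$, so $k\geq1$ and $\Omega_k(z)>\epsilon$.
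    Take $E$ from Lemma~\ref{lem_subspace} and $M,y,x^\circ$ from Lemma~\ref{lem_gaussian}, and set
    \begin{align*}
        A=\begin{bmatrix}EM & 0\end{bmatrix}\in\R^{n\times d}, \qquad b=Ey-z.
    \end{align*}
    The vector $b$ does not depend on $M$, and each query to $A$ can be answered with one query to $M$.
    For $x=(x',x'')\in\R^m\times\R^{d-m}$ we have $f(x)=F(z+E(Mx'-y))$.
    By Lemma~\ref{lem_subspace}, $(x^\circ,0)$ is a minimizer, and its residual is $z$.
    So $(A,b)\in\mathcal P(z)$ with probability at least $0.98$, and a method attaining $N(z,\epsilon)$ succeeds with probability at least $0.98\cdot2/3$.

    On the other hand, by Lemma~\ref{lem_gaussian}(b) its output satisfies $\|Mx'-y\|\geq c_0\rho/m$ with probability at least $0.98$.
    Since $c_0c_1k/m\geq2$, Lemma~\ref{lem_subspace} then gives $f(x)-f^*\geq\Omega_k(z)>\epsilon$.
    This is a contradiction.
\end{proof}

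\begin{remark}
    Suppose we run Algorithm~\ref{alg_main}, but read the whole matrix if it has not finished after $d$ queries.
    By Theorems~\ref{thm_upper} and~\ref{thm_local}, for $h=0$ this method makes $\bigO(J\cdot(N(z^*,\epsilon)+1))$ queries on every instance.
    Thus randomization and advance knowledge of the optimal residual together save at most a factor of order $J$.
\end{remark}

\section{Optimal Rate for Linear Regression} \label{sec_linreg}
We now consider
\begin{align} \label{eq_linreg}
    \min_{x\in\R^d}f(x):=\|Ax-b\|_p^p,
\end{align}
for a fixed real $p>2$, where the system $Ax=b$ need not be consistent.
Constants with the subscript $p$ depend only on $p$.
In place of a bound on $\|x^*\|$, we assume a bound on the condition number.

\begin{assumption} \label{ass_linreg}
    The matrix $A\in\R^{n\times d}$ has full column rank, and its singular values lie in $[1,\kappa]$ for a known $\kappa$.
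\end{assumption}

We first estimate the modulus.

\begin{lemma} \label{lem_lp}
    If $\phi_i(t)=|t|^p$ and $\|z\|_p\leq\nu$, then
    \begin{align*}
        K(z,\epsilon)=\bigO_p\Big(1+\big(\nu^{p-2}\rho^2/\epsilon\big)^{p/(3p-2)}+\big(\rho^p/\epsilon\big)^{2/(3p-2)}\Big).
    \end{align*}
\end{lemma}
\begin{proof}
    The function $p(p-1)(|t|+r)^{p-2}$ is an LFSO, and at most $k$ entries of $z$ exceed $\nu k^{-1/p}$ in absolute value.
    By Lemma~\ref{lem_lfso},
    \begin{align*}
        \Omega_k(z)\leq p(p-1)\big(\nu k^{-1/p}+\rho k^{-3/2}\big)^{p-2}\frac{\rho^2}{2k^2}
        =\bigO_p\Big(\frac{\nu^{p-2}\rho^2}{k^{(3p-2)/p}}+\frac{\rho^p}{k^{(3p-2)/2}}\Big),
    \end{align*}
    and we solve for $k$.
\end{proof}

\begin{theorem} \label{thm_linreg}
    For each $p>2$ there are constants $c_p,C_p,\epsilon_p>0$ with the following properties. For $\epsilon\in(0,1]$, let
    \begin{align*}
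        H(\epsilon):=\kappa^{2p/(3p-2)}\,(n/\epsilon)^{(p-2)/(3p-2)}.
    \end{align*}
    \begin{enumerate}
        \item[(a)] Under Assumption~\ref{ass_linreg}, a deterministic method finds $x$ with $f(x)-f^*\leq\epsilon\|b\|_p^p$ using at most $C_p\min\{d,H(\epsilon)\}$ queries.
        \item[(b)] Let $n\geq2d$, $\kappa\geq2$ and $\epsilon\leq\epsilon_p$. If a randomized method makes at most $N$ queries and reaches this accuracy with probability at least $2/3$ on every instance satisfying Assumption~\ref{ass_linreg}, then $N\geq c_p\min\{d,H(\epsilon)\}-1$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    For (a), $d$ queries always suffice, so we only prove the bound $\bigO_p(H(\epsilon))$.
    We may assume that $\|b\|_p=1$, so that $\|z^*\|_p\leq1$ and $f(0)-f^*\leq1$.
    Suppose we have $\bar x$ with $f(\bar x)-f^*\leq\eta\leq1$, and let $\bar z=A\bar x-b$.
    Clarkson's inequality and the optimality of $x^*$ give
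    \begin{align*}
        \Big\|\frac{\bar z-z^*}2\Big\|_p^p\leq\frac{\|\bar z\|_p^p+\|z^*\|_p^p}2-\Big\|\frac{\bar z+z^*}2\Big\|_p^p\leq\frac\eta2.
    \end{align*}
    Hence $\|\bar x-x^*\|\leq\|\bar z-z^*\|\leq2n^{1/2-1/p}\eta^{1/p}$.
    The function $x\mapsto f(\bar x+x/\kappa)$ therefore satisfies Assumption~\ref{ass_main} with $\rho=2\kappa n^{1/2-1/p}\eta^{1/p}$ and the same optimal residual.
    We compute $\bar z$ with one query and apply Algorithm~\ref{alg_main} to this function with accuracy $\eta/2$.

    For this $\rho$, the quantities $(\rho^2/\eta)^{p/(3p-2)}$ and $(\rho^p/\eta)^{2/(3p-2)}$ are $\bigO_p(H(\eta))$ and $\bigO_p(H(1))$ respectively, and $H(1)\leq H(\eta)$.
    By Lemma~\ref{lem_lp},
    \begin{align*}
        K(z^*,2^i\eta/2)=\bigO_p\big(1+2^{-2i/(3p-2)}H(\eta)\big), \qquad i\geq0.
    \end{align*}
    Also $\Delta_0\leq(2+2\rho)^p$, so $J=\bigO_p(\log(2\kappa n/\eta))=\bigO_p(H(\eta))$.
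    By Theorem~\ref{thm_upper}, we halve $\eta$ with $\bigO_p(H(\eta))$ queries.
    We repeat this for $\eta=1,1/2,1/4,\ldots$ as long as $\eta>\epsilon$.
    Since $p>2$, the bounds form a geometric series with sum $\bigO_p(H(\epsilon))$.

    For (b), let $m=\lfloor c_p'\min\{d,H(\epsilon)\}\rfloor$, where $c_p'\leq1/4$ is chosen below.
    We show that $N>\gamma m/4$ whenever $m\geq20/\gamma$.
    For smaller $m$, the claim holds trivially if $c_p$ is small enough.
    Let $q=\lfloor n/(4m)\rfloor$, so that $n/8\leq qm\leq n/4$.
    For a constant $\Lambda_p$ chosen below, define
    \begin{align*}
        \rho=(qm)^{1/2-1/p}\epsilon^{1/p}, \qquad \sigma=m^{-1/p}, \qquad \tau=\sqrt{\Lambda_p\epsilon}\,\frac{\sigma m^{3/2}}{\rho}.
    \end{align*}
    Take $M,y,x^\circ$ from Lemma~\ref{lem_gaussian} with this $\rho$.
    For $x=(x',x'')\in\R^m\times\R^{d-m}$, let
    \begin{align*}
        f_0(x)=\|\sigma\one+\tau(Mx'-y)\|_p^p+\|\sigma\one-\tau(Mx'-y)\|_p^p+q\,\|q^{-1/2}x'\|_p^p+\|x''\|_p^p.
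    \end{align*}
    This function has the form \eqref{eq_linreg}, where the third term comes from $q$ copies of the block $q^{-1/2}I$.
    It uses $2m+qm+(d-m)\leq n$ rows, and we pad with zero rows.
    Its matrix satisfies $A^TA=\operatorname{diag}(I+2\tau^2M^TM,\,I)$, and each query to $A$ can be answered with one query to $M$.

    A uniformly random unit vector $\zeta\in\R^m$ satisfies $\E\|\zeta\|_p^p=\bigO_p(m^{1-p/2})$.
    By Markov's inequality and Lemma~\ref{lem_gaussian}(a), there is a constant $a_p$ such that, with probability at least $0.97$,
    \begin{align} \label{eq_good_event}
        \|M\|\leq1, \qquad \|x^\circ\|\leq\rho, \qquad x^\circ\in\mathcal X:=\{x'\in\R^m:q^{1-p/2}\|x'\|_p^p\leq a_p\epsilon\}.
    \end{align}
    On this event, $\min f_0\leq f_0(x^\circ,0)\leq2+a_p\epsilon$.
    Convexity of $t\mapsto t^{p/2}$ on $[0,\infty)$ gives
    \begin{align*}
        |\sigma+t|^p+|\sigma-t|^p\geq2(\sigma^2+t^2)^{p/2}\geq2\sigma^p+p\sigma^{p-2}t^2,
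    \end{align*}
    so $f_0(x)\geq2+2\sigma^{p-2}\tau^2\|Mx'-y\|^2$.
    Note that $\sigma^{p-2}\tau^2\rho^2/m^2=\Lambda_p\epsilon$.
    We choose $\Lambda_p$ with $2c_0^2\Lambda_p>a_p+3$. Then, on the event \eqref{eq_good_event},
    \begin{align} \label{eq_gap}
        \|Mx'-y\|\geq c_0\rho/m \quad\Longrightarrow\quad f_0(x)-\min f_0>3\epsilon.
    \end{align}
    Next,
    \begin{align*}
        \tau^2=\Lambda_p\,m^{3-2/p}\Big(\frac{\epsilon}{qm}\Big)^{1-2/p}\leq8\Lambda_p\,\kappa^2\Big(\frac m{H(\epsilon)}\Big)^{3-2/p}.
    \end{align*}
    We choose $c_p'$ so small that $\tau\leq\kappa/2$.
    Since $1+\kappa^2/2\leq\kappa^2$, Assumption~\ref{ass_linreg} holds on the event \eqref{eq_good_event}.

    It remains to shift the problem so that its value at the origin is at most $3$.
    Let $T=\lfloor\gamma m/10\rfloor\geq\gamma m/20$.
    We run $\Spread(\mathcal X\times\{0\},\{0\},T)$ with $(M,y)$ in place of $(A,b)$, allowing it at most $5T$ queries.
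    On the event \eqref{eq_good_event}, Lemma~\ref{lem_spread} shows that it returns a point $(\bar x',0)$ with $\bar x'\in\mathcal X$ and
    \begin{align*}
        \tau\|M\bar x'-y\|_\infty\leq4\tau\rho/T^{3/2}\leq C\sqrt{\Lambda_p\epsilon}\,\sigma,
    \end{align*}
    for an absolute constant $C$.
    (If it returns no point, we put $\bar x'=0$.)
    With $\bar x=(\bar x',0)\in\R^d$, on the same event we get
    \begin{align*}
        f_0(\bar x)\leq2\big(1+C\sqrt{\Lambda_p\epsilon}\big)^p+a_p\epsilon\leq3,
    \end{align*}
    provided that $\epsilon\leq\epsilon_p$.

    We now apply the given method to $f(x)=f_0(\bar x+x)$.
    The vector $b$ of this instance is computed with one more query, and $\|b\|_p^p=f_0(\bar x)$.
    With probability at least $0.97\cdot2/3$, the event \eqref{eq_good_event} holds and the output $x$ has error at most $3\epsilon$.
    By \eqref{eq_gap}, we then have $\|M(\bar x'+x')-y\|<c_0\rho/m$.
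    The whole procedure makes at most $5T+1+N$ queries to $M$.
    If $N\leq\gamma m/4$, this number is at most $\gamma m-1$, which contradicts Lemma~\ref{lem_gaussian}(b).
\end{proof}

\begin{corollary}
    Fix $p>2$, and let $n=2d$ and $\kappa=2$.
    For all sufficiently large $d$, any method as in Theorem~\ref{thm_linreg}(b) needs at least $c_pd-1$ queries when $\epsilon=d^{-2p/(p-2)}$.
\end{corollary}
\begin{proof}
    Here $n/\epsilon\geq d^{(3p-2)/(p-2)}$, so $H(\epsilon)\geq d$.
\end{proof}

In particular, a guarantee of $a\log(1/\epsilon)$ queries on this class forces $a$ to be at least of order $d/\log d$, which is almost the cost of reading the matrix.
For a consistent system with bounded condition number, least-squares iterations converge linearly at a rate independent of the dimension.
Consistency, which is part of the setting of \cite[Section 5]{Berahas2023}, therefore changes the complexity of the problem.

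\section{Conclusions and Future Work}
For a known separable convex loss, and given bounds on $\|A\|$ and $\|x^*\|$, we determined the matrix--vector complexity of the unregularized problems with any prescribed optimal residual.
With a budget of order $k$ queries, what matters is the smoothness of the losses within distance $\rho/k^{3/2}$ of that residual, after discarding $k$ terms.
One deterministic method adapts to this quantity at a cost of at most a logarithmic factor.
For $\ell_p$ regression with fixed $p>2$, $n\geq2d$, $\kappa\geq2$ and small $\epsilon$, the upper and lower bounds agree up to constants depending on $p$.

These results concern queries only.
The method stores $\bigO(k)$ vectors and computes exact projections onto known convex sets, its constants are large, and we have not tested it numerically.
An implementation with little memory and inexact projections is a natural next step.
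We also do not know whether the logarithmic cost of not knowing the residual is ever necessary, or what should replace $\Omega_k$ for losses that are not separable.

\end{document}
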